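# MINIMUM ENTROPY PURSUIT: RANDOM COSINE MEASUREMENTS ATTAIN THE INFORMATION DIMENSION OF ψ\*-MIXING SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum entropy pursuit (MEP) recovers a mixing source of unknown distribution from Gaussian measurements taken at any rate above its information dimension. The systems that motivate this theory, however, sample a Fourier transform. This paper shows that the same rate suffices when the measurements are values of the signal's cosine transform at uniformly random real frequencies, with no random modulation of the signal. The source may be any bounded $\psi^*$-mixing stationary process whose information dimension exists. The noise may be adversarial, with a vanishing root mean square bound $\sigma=n^{-o(1)}$ at blocklength $n$. It is proved that Lagrangian-MEP recovers all but a vanishing fraction of the spectrum to within $\sigma^{1-o(1)}$, and that a clipping step then makes the mean square error vanish. Below the information dimension, no power-constrained sensing matrix permits this spectral accuracy, whatever the decoder.

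***Index Terms*—Universal compressed sensing, Fourier measurements, information dimension, mixing processes**

## I. INTRODUCTION

Magnetic resonance imaging, radar and interferometric spectroscopy observe a signal through samples of its Fourier transform. Each sample is costly, so one would like to recover $X^n\in\mathbb R^n$ from $Y^m=AX^n+Z^m$ with as few rows in $A$ as the structure of the signal allows, even when that structure is unknown.

For Gaussian matrices, the required number of rows is well understood. Wu and Verdú showed that, for independent and identically distributed (i.i.d.) discrete-continuous sources, the critical ratio $m/n$ is the information dimension (ID) [3], [4]. Spatially coupled Gaussian matrices reach it with efficient decoding [5]. Jalali and Poor extended the ID to stationary processes. They proved that MEP and its Lagrangian form, which also appears in [6], succeed above the upper ID of every bounded $\psi^*$-mixing source without knowing its distribution [2], and that small noise does not change this [1]. Gutman and Śpiewak gave a converse for Gaussian matrices under a regularity condition [7].

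Much less is known for Fourier rows. The classical guarantees concern sparse vectors and contain logarithmic factors [8], [9], and they are extended to other sparsity bases by randomly modulating the signal [10]. Sharper analyses treat Bernoulli–Gaussian signals, in part by the replica method [11], or convex estimators with random sign changes [12]. Partial Hadamard matrices tailored to the source preserve the ID of i.i.d. discrete-continuous mixtures [13]. We know of no earlier result that attains the ID with Fourier-type rows for general mixing sources, even when the decoder knows the distribution.

The Gaussian proofs do not carry over. They take a union bound over candidates, using the fact that almost every row detects any fixed error vector. An error with a narrow spectrum is missed by almost every Fourier row.

In this paper we prove that the rate is nevertheless the same. Consider a bounded $\psi^*$-mixing source whose ID $d$ exists, and sample its cosine transform at $Rn$ independent uniform real frequencies, where $R>d$. Under any noise with a vanishing bound $\sigma=n^{-o(1)}$, Lagrangian-MEP recovers almost the whole spectrum to within $\sigma^{1-o(1)}$. A clipping step, which uses one extra measurement of the mean, gives vanishing mean square error. We also prove that this spectral accuracy is impossible for $R<d$ with any power-constrained matrix.

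The proof compares two bounds on information. Suppose that two plausible signals agree at the sampled frequencies but differ on a fraction $p$ of the spectrum. There, the random frequencies are zeros of the difference, and so the difference reveals about $Rpn$ independent real numbers. On the other hand, we show that the dimension of a $\psi^*$-mixing source is spread evenly over frequency, so that this part of the spectrum holds at most $dpn$ real numbers. Since $R>d$, the fraction $p$ must be negligible.

Several ingredients have predecessors. Generic samples are known to determine members of finite-dimensional analytic families [14], [15]. For independent coordinates, the even spreading is related to an inequality of Zamir and Feder [16]. Our proof of it for sources with memory adapts the decision-feedback argument used for intersymbol interference channels [17]. The summation over scales follows the local entropy averages of Hochman and Shmerkin [18].

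Section II collects definitions. Section III describes the measurements and the decoder, Section IV states the results, and Section V discusses their scope. All proofs of the theorems are in the Appendix.

### I-A. Notation

Logarithms are in base 2, except for $\ln$. For an integer $b\ge0$, let $[x]_b=2^{-b}\lfloor2^bx\rfloor$, applied to vectors coordinatewise, and let $\mathcal X_b=\{[x]_b:x\in[0,1]\}$. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$, and omit the superscript when the length is clear. The all-ones vector is $\mathbf 1$, the $r$-th derivative of $f$ is $f^{(r)}$, and $\mathrm i=\sqrt{-1}$.

## II. BACKGROUND

The definitions in this section follow [1], [2]. Throughout, $\mathbf X=\{X_i\}_{i\in\mathbb Z}$ is a stationary process with values in $[0,1]$.

### II-A. Conditional empirical entropy

**Definition 1.** *For $u^n\in\mathcal X_b^n$, let $V^{k+1}=u_{I-k}^I$, where $I$ is uniform on $\{k+1,\dots,n\}$. The $k$-th order conditional empirical entropy of $u^n$ is $\hat H_k(u^n)=H(V_{k+1}|V^k)$.*

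### II-B. Information dimension

**Definition 2.** *Let $\bar d_k$ and $\underline d_k$ be the upper and lower limits of $H([X_{k+1}]_b\,|\,[X^k]_b)/b$ as $b\to\infty$. Both are nonincreasing in $k$. If they have a common limit $d$ as $k\to\infty$, then $\mathbf X$ is said to have ID $d$.*

Always $0\le d\le1$. An i.i.d. discrete-continuous mixture has ID equal to the weight of its absolutely continuous part. Singular distributions are also allowed.

### II-C. Mixing processes

Let $\mathcal F_i^j$ be the $\sigma$-field generated by $X_i^j$. Let $\psi^*(g)$ be the supremum of $\mathrm P(\mathcal A\cap\mathcal B)/(\mathrm P(\mathcal A)\mathrm P(\mathcal B))$ over events $\mathcal A\in\mathcal F_{-\infty}^0$ and $\mathcal B\in\mathcal F_g^\infty$ of positive probability.

**Definition 3.** *The process $\mathbf X$ is $\psi^*$-mixing if $\psi^*(g)\to1$ as $g\to\infty$.*

If $F,G\ge0$ are measurable with respect to these two $\sigma$-fields, respectively, then

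$$\mathrm E[FG]\le\psi^*(g)\,\mathrm E[F]\,\mathrm E[G].\tag{1}$$

## III. MINIMUM ENTROPY PURSUIT WITH COSINE MEASUREMENTS

The cosine transform of $x\in\mathbb R^n$ is

$$f_x(t)=\sum_{i=1}^nx_i\phi_i(t),\qquad\phi_i(t)=\sqrt{\frac2n}\cos\frac{\pi(i-\frac12)t}{n}.$$

The functions $\phi_i$ are orthonormal on $[0,n]$, so $\int_0^nf_x^2=\|x\|_2^2$. The values $f_x(\frac12),\dots,f_x(n-\frac12)$ form the orthonormal type-IV discrete cosine transform (DCT) of $x$. Write $\phi=(\phi_1,\dots,\phi_n)^T$.

Let $t_1,\dots,t_m$ be i.i.d. uniform on $[0,n]$ and independent of $\mathbf X$, and let $A$ have rows $\phi(t_j)^T$, $1\le j\le m$. With $t_0=0$, the decoder observes the frequencies and

$$Y_j=f_{X^n}(t_j)+Z_j,\qquad j=0,\dots,m.$$

The Lagrangian-MEP estimate of [1], with ties broken by a fixed rule, is

$$U^n=\underset{u^n\in\mathcal X_b^n}{\arg\min}\Big(\hat H_k(u^n)+\frac\lambda m\|Au^n-Y^m\|_2^2\Big).\tag{2}$$

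To measure accuracy across the spectrum, call $[l-1,l]$, $l=1,\dots,n$, the *cells*, and define

$$N(x,u)=\#\{\text{cells on which }\max|f_x|>u\}.$$

In particular, at most $N(x,u)$ DCT coefficients of $x$ exceed $u$ in magnitude.

A few inaccurate cells could hold much of the error energy. We therefore clip the spectrum of $U^n$ until its energy is no larger than the measured energy. Set

$$\hat\mu=\frac{Y_0}{\sqrt{2n}},\qquad\hat v=\frac1m\sum_{j=1}^m\big(Y_j-\hat\mu f_{\mathbf 1}(t_j)\big)^2,\qquad h=f_{U^n-\hat\mu\mathbf 1}.$$

Let $h_M$ be $h$ clipped to $[-M,M]$, and let $\hat M=\sup\{M\ge0:\frac1n\int_0^nh_M^2\le\hat v\}$, which may be infinite. The final estimate is

$$\hat X^n=\hat\mu\mathbf 1+\int_0^nh_{\hat M}(t)\,\phi(t)\,dt.\tag{3}$$

Neither (2) nor (3) uses the distribution of the source or its ID.

## IV. OPTIMAL RATE AND ROBUSTNESS TO NOISE

The following theorem is the main result.

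**Theorem 1.** *Let $\mathbf X$ be a $\psi^*$-mixing stationary process on $[0,1]$ with ID $d$, and let $m/n\to R\in(d,\infty)$. Let $\sigma=\sigma_n\to0$, $b=\lceil\log(1/\sigma)\rceil$, $\lambda=\sigma^{-2}$ and $k=k_n\to\infty$, with $kb=o(\log n)$. Let the noise depend arbitrarily on the source and the frequencies, subject to*

$$\mathrm P\Big(\sum_{j=0}^mZ_j^2>m\sigma^2\Big)\to0.$$

*Then, for every $\alpha\in(0,1)$, as $n\to\infty$,*

$$\frac1n\,\mathrm E\,N(U^n-X^n,\sigma^\alpha)\to0,\tag{4}$$

*and*

$$\frac1{\sqrt n}\|\hat X^n-X^n\|_2\xrightarrow{\mathrm P}0.\tag{5}$$

The choice $\sigma=(\log n)^{-r}$ gives, up to constant factors, the parameters and noise level that [1, Theorem 3] treats for Gaussian matrices. Here $\sigma$ may also tend to zero arbitrarily slowly. Since $\sigma$ is only an upper bound, noiseless measurements are included.

The next result shows that $d$ is the exact threshold for (4), even if the matrix and the decoder are designed for the source.

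**Theorem 2.** *Let $\mathbf X$ be as in Theorem 1, with $d>0$, and let $\sigma\to0$ and $b=\lceil\log(1/\sigma)\rceil$. Let $A$ be any random $m\times n$ matrix independent of $\mathbf X$, with $m/n\to R$ and $\mathrm E\|AX^n\|_2^2=O(m)$. Let $Y^m=[AX^n]_b$, so that $|Z_j|\le\sigma$. Then every estimate $V^n=V^n(Y^m,A)\in[0,1]^n$ satisfies, for every $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\frac1n\,\mathrm E\,N(V^n-X^n,\sigma^\alpha)\ge1-\frac R{\alpha d}.$$

Two further results underlie these theorems. The first states that a cell holds at most $d$ dimensions of the source once the rest of the spectrum is known. The unknown cells may be chosen adversarially.

**Theorem 3.** *Let $\mathbf X$ be as in Theorem 1, and let $0\le a\le a'\le b$ be integers. Let $V^n$ be any random vector with $\|X^n-V^n\|_\infty\le2^{-a}$. Then, as $n,b\to\infty$, uniformly in $a$, $a'$ and $V^n$,*

$$H([X^n]_{a'}\,|\,V^n)\le d\,(a'-a)\,\mathrm E\,N(X^n-V^n,2^{-a'})+o(nb).$$

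The second states that random cosine measurements retain almost all of the information in the source at their own precision.

**Theorem 4.** *Let $\mathbf X$ be as in Theorem 1, and let $A$ be the matrix of Section III, with $m/n\to R\in(d,\infty)$. Then, for any $b=b_n\to\infty$,*

$$H([X^n]_b\,|\,[AX^n]_b,A)=o(nb).$$

## V. DISCUSSION

Theorems 1 and 2 show that, for the sources considered and the criterion (4), a universal decoder with random cosine rows needs no higher rate than any power-constrained linear system designed for the source.

For i.i.d. discrete-continuous mixtures, the rate $d$ is also necessary for (5), by a standard volume argument. Let $R<p<d$. The marginal law has a component of weight greater than $p$ with density at most some $B$. Reveal the component labels and all coordinates except $\lfloor pn\rfloor$ of those drawn from this component. A ball of radius $\sqrt n$ has volume at most $\mathrm e^{\pi n}$ in any dimension. Integrating along the kernel of the restricted matrix, any noiseless decoder attains error $\epsilon\sqrt n$ with probability at most $B^{pn}\mathrm e^{2\pi n}\epsilon^{\lfloor pn\rfloor-m}+o(1)$. This vanishes for small $\epsilon$.

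The results have the following limits.

- The frequencies are drawn from a continuum. Random subsets of the DCT grid are not covered.
- A complex Fourier sample contains a cosine measurement, so $Rn$ complex samples suffice for $R>d$. We do not prove that half as many suffice.
- The ID is assumed to exist, whereas the Gaussian result in [1] uses only the upper ID.
- No rate is obtained in (5), and no efficient method for solving (2) is claimed.

## APPENDIX

We write $X=X^n$ and $\mathbf t=(t_1,\dots,t_m)$. Conditioning on the cosine matrix $A$ is the same as conditioning on $\mathbf t$. We use the standard bound

$$H(S)\le\frac m2\log\Big(2\pi\mathrm e\Big(\frac{\mathrm E\|S\|_2^2}m+\frac1{12}\Big)\Big)\tag{A.1}$$

for a random vector $S\in\mathbb Z^m$.

### A. Proof of Theorem 3

Define

$$\Lambda_s(x^L)=-\log\mathrm P([X^L]_s=[x^L]_s),\qquad\Gamma_b(x^L)=\max_{0\le s\le b}|\Lambda_s(x^L)-dLs|.$$

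Part (a) of the next lemma is essentially known [19].

**Lemma 1.** *(a) $H([X^n]_b)=(d+o(1))nb$ as $n,b\to\infty$ in any manner.*

*(b) For every $\zeta>0$ there is an $L$ such that $\mathrm E\,\Gamma_b(X^L)\le\zeta Lb$ for all large $b$.*

*Proof.* (a) Fix $q$, and put $H_q=H([X_{q+1}]_b\,|\,[X^q]_b)$. The chain rule gives $H([X^n]_b)\le q(b+1)+nH_q$.

Now fix $g$ with $\psi^*(g)\le2$, and take $r=\lfloor n/(q+g)\rfloor$ blocks of length $q$ separated by gaps of length $g$. Their joint law is at most $2^r$ times the product law. Hence

$$H([X^n]_b)\ge r\big(H([X^q]_b)-1\big)\ge r(qH_q-1).$$

Let $n,b\to\infty$, and then $q\to\infty$.

(b) Fix $\eta\in(0,1)$. By (a), there are $q$ and $s_0\ge1$ such that $|H([X^L]_s)-dLs|\le\eta Ls$ whenever $L\ge q$ and $s\ge s_0$. Take $L=rq$, and let $S$ be the sum of $\Lambda_s$ over the $r$ consecutive blocks of length $q$ in $X^L$. Since $\mathrm E\,2^{\Lambda_s(X^L)-S}\le1$, we have $\mathrm E(\Lambda_s(X^L)-S)^+\le1$.

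Each term of $S$ is nonnegative and exceeds $q(s+1)+y$ with probability at most $2^{-y}$. Its second moment is thus $O(q^2s^2)$. By (1), two terms at distance at least $g$ have covariance at most $(\psi^*(g)-1)O(q^2s^2)$. Taking $g$ and then $r$ large gives $\operatorname{Var}S\le(\eta Ls)^2$ and $\eta Ls\ge1$ for all $s\ge s_0$. Therefore $\mathrm E(\Lambda_s(X^L)-dLs)^+\le3\eta Ls$. With the lower bound on the mean, this gives

$$\mathrm E|\Lambda_s(X^L)-dLs|\le7\eta Ls,\qquad s\ge s_0.$$

Apply this at $s=\lfloor lb/Q\rfloor$, $l=1,\dots,Q$. As $\Lambda_s$ is nonnegative and nondecreasing in $s$, for large $b$ we get $\mathrm E\,\Gamma_b\le7\eta QLb+L(b/Q+1)$. Choose $Q=\lceil\eta^{-1/2}\rceil$ and $\eta$ small. ∎

We prove Theorem 3 by constructing a code for $[X]_{a'}$ given $V$.

*Step 1: an orthogonal basis.* Let $\Omega$ be the union of the $N=N(X-V,2^{-a'})$ cells being counted. Put $w=2^a$ on $\Omega$ and $w=2^{a'}$ elsewhere, and define $\|x\|_w^2=\int_0^nw^2f_x^2$. Then $\|X-V\|_w^2\le2n$ and $\|X-[X]_{a'}\|_w^2\le n$. Hence $y=[X]_{a'}-V$ satisfies $\|y\|_w^2\le6n$.

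Orthogonalize the standard basis in this norm. This gives orthogonal vectors $v_1,\dots,v_n$ with $v_j(j)=1$ and $v_j(i)=0$ for $i>j$. Each $v_j$ has the least norm among vectors with these two properties. Put $\rho_j=\|v_j\|_w$. Then

$$\|v_j\|_2\le\rho_j\le2^{a'},\qquad\rho_{j+1}\le2\rho_j.\tag{A.2}$$

For the last inequality, note that $2\cos(\pi t/n)f_{v_j}(t)$ is the transform of a vector whose last nonzero entry is a 1 in position $j+1$.

The product $\prod_j\rho_j^2$ is the determinant of $\int_0^nw^2\phi\phi^T$. A unit eigenvector $x$ of this matrix has eigenvalue $\int w^2f_x^2$, whose logarithm is at least $\int f_x^2\log w^2$ by Jensen's inequality. Summing over an orthonormal eigenbasis gives $\sum_j\log\rho_j\ge\int\|\phi\|_2^2\log w$. Moreover,

$$\|\phi(t)\|_2^2-1=\frac1n\sum_{i=1}^n\cos\frac{(2i-1)\pi t}n$$

has integral zero and squared $L^2[0,n]$ norm $1/2$. It follows that

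$$\sum_{j=1}^n(a'-\log\rho_j)\le(a'-a)\int_\Omega\|\phi\|_2^2\le(a'-a)(N+\sqrt n).\tag{A.3}$$

*Step 2: entries near the diagonal.* We claim that

$$|v_j(j-r)|\le3(8b+8)^r,\qquad0\le r<j.\tag{A.4}$$

With $\omega=\pi t/n$, the function $\phi_i$ is $\cos(\omega/2)$ times a polynomial of degree $i-1$ in $\cos\omega$. Thus $f_{v_j}=\cos(\omega/2)\,p_j(\cos\omega)$, where $p_j$ is an orthogonal polynomial of degree $j-1$ for a positive weight on $(-1,1)$. It has $j-1$ distinct zeros in that interval.

Consider

$$G(z)=\sum_{i\le j}v_j(i)\,(z^{j-i}+z^{j+i-1}).$$

It has degree $2j-1$, satisfies $G(0)=1$, and obeys $|G(\mathrm e^{\mathrm i\omega})|=\sqrt{2n}\,|f_{v_j}(t)|$. The zeros of $p_j$ and the point $z=-1$ account for $2j-1$ zeros on the unit circle. So $G$ has no zeros in the open disc, and $\ln G$ is analytic there, with $\ln G(0)=0$.

By (A.2), $|G|\le2^{b+1}$ for $|z|\le1/2$. The Borel–Carathéodory inequality then gives $|\ln G(z)|\le8(b+1)|z|$ for $|z|\le1/4$. Cauchy's estimate on the circle $|z|=1/(8b+8)$ proves (A.4).

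*Step 3: the code.* Fix $\zeta>0$ and take $L$ from Lemma 1(b). Divide $\{1,\dots,n\}$ into consecutive blocks of length $L$, followed by one piece of length between $L$ and $2L$. Describe $\Omega$ with $n$ bits, and the last piece of $[X]_{a'}$ with $2L(b+1)$ bits. Then describe the blocks from right to left, as follows.

Expand $y=\sum_jc_jv_j$. For a block $B$ let $\mathcal E_B=\sum_{j\in B}c_j^2\rho_j^2$, so that $\sum_B\mathcal E_B\le6n$. When $B$ is reached, the coefficients $c_j$ with $j>\max B$ are known, by triangularity. For $i\in B$, the value $[X_i]_{a'}$ is therefore known up to the residual

$$\xi_i=\sum_{j\in B,\,j\ge i}c_jv_j(i),\qquad|\xi_i|\le\frac{3L(8b+8)^L\sqrt{\mathcal E_B}}{\min_{j\in B}\rho_j}.$$

Let $s_B$ be the largest integer $s\in[0,a']$ with $\max_{i\in B}|\xi_i|\le2^{-s}$, or zero if there is none. By (A.2), $\rho_j\ge2^{-2L}\rho_{i+L}$ for all $i,j\in B$. Hence

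$$L(a'-s_B)\le\sum_{i\in B}(a'-\log\rho_{i+L})+\frac L2\log(1+\mathcal E_B)+O_L(\log b).\tag{A.5}$$

Describe $s_B$ with $\log(b+1)$ bits. Each $[X_i]_{s_B}$, $i\in B$, now has at most three possible values, and these are described with $L\log3$ bits. Finally, describe $[X_B]_{a'}$ using its conditional law under the source given the quantization at level $s_B$. The ideal length of this last description is

$$\Lambda_{a'}(X_B)-\Lambda_{s_B}(X_B)\le dL(a'-s_B)+2\Gamma_b(X_B).$$

For each value of $V$ the total lengths satisfy Kraft's inequality, so their mean bounds $H([X]_{a'}|V)$. Sum (A.5) over the blocks and use (A.3), whose summands are nonnegative. For large $b$ this gives

$$H([X]_{a'}|V)\le d(a'-a)\,\mathrm EN+b\sqrt n+O_L(n\log b+b)+2\zeta nb.$$

Since $\zeta$ is arbitrary, the theorem follows. ∎

### B. Proof of Theorem 4

We use the following classical weak-type estimate [20, Section 1.2]. There is an absolute constant $C_0$ such that, for every nonzero complex polynomial $P$ of degree at most $q$ and every $y>0$,

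$$\operatorname{length}\{z:|z|=1,\ |P'(z)|>y|P(z)|\}\le C_0q/y.\tag{A.6}$$

Put $z=z(t)=\mathrm e^{\mathrm i\pi t/n}$. Every derivative $f_x^{(r)}$ has the form $\mathrm e^{-\mathrm i\pi(n-1/2)t/n}P(z)$ with $\deg P<2n$. So $|f_x^{(r+1)}/f_x^{(r)}|\le\pi+(\pi/n)|P'/P|$, and for an absolute constant $C_1$,

$$\operatorname{Leb}\{t\in[0,n]:|f_x^{(r+1)}(t)|>y|f_x^{(r)}(t)|\}\le C_1n/y.\tag{A.7}$$

Call $t$ a *$(K,\ell)$-steep point* of $x$ if $|f_x^{(r+1)}(t)|>2^\ell|f_x^{(r)}(t)|$ for some $0\le r<K$. In the next two lemmas, $\Delta\in\mathbb R^n$ is a random vector that may depend arbitrarily on $\mathbf t$.

**Lemma 2.** *Let $\ell>0$, and let $T$ be the number of $j\in\{1,\dots,m\}$ for which $t_j$ is a $(K,\ell)$-steep point of $\Delta$. Then*

$$\ell\,\mathrm ET\le I(\Delta;\mathbf t)+m\log(1+C_1K).$$

*Proof.* By (A.7), the steep points of a fixed vector have measure at most $C_1Kn2^{-\ell}$. Under the product of the laws of $\Delta$ and $\mathbf t$, the mean of $2^{\ell T}$ is therefore at most $(1+C_1K)^m$. Apply the Donsker–Varadhan inequality. ∎

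**Lemma 3.** *Suppose that $m/n$ has a finite positive limit. For every $\epsilon>0$ there are $K\ge1$ and $c>0$ such that, for all large $n$, all $u>0$ and all $\Delta$,*

$$\mathrm E\,\#\Big\{j:\max_{r\le K}|f_\Delta^{(r)}(t_j)|>cu\Big\}\ge\frac mn\,\mathrm E\,N(\Delta,u)-\epsilon n.$$

*Proof.* Fix an integer $W$ and $\eta>0$. Let $x\ne0$, let $P$ be the polynomial associated with $f_x$, and let $z_l$ be its zeros. There is a $D=D(\eta)$ such that, outside a set of $t\in[0,n]$ of measure at most $\eta n$,

$$|P'(z)/P(z)|\le Dn,\qquad\sum_l|z-z_l|^{-2}\le Dn^2.\tag{A.8}$$

The first bound follows from (A.6). For the second, discard those $t$ for which $z$ is within $\kappa/n$ of a zero. They have measure $O(\kappa n)$. The integral of the sum over the remaining $t$ is $O(n^3/\kappa)$. Choose $\kappa$ small and apply Markov's inequality.

Let $t$ satisfy (A.8), and let $\tau$ be complex with $|\tau|\le W+1$. Then $\delta=z(t+\tau)-z(t)=O_W(1/n)$. Applying $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ to each factor of $P$ gives

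$$|P(z+\delta)|\le|P(z)|\exp\Big(|\delta|\,\Big|\frac{P'(z)}{P(z)}\Big|+\frac{|\delta|^2}2\sum_l|z-z_l|^{-2}\Big).$$

Hence $|f_x(t+\tau)|\le D'|f_x(t)|$, where $D'$ depends only on $W$ and $\eta$.

Divide $[0,n]$ into windows of $W$ cells, leaving fewer than $W$ cells over. Call a window *good* if it contains a point satisfying (A.8). The other windows have total length at most $\eta n$. On the complex 1-neighborhood of a good window $J$, we have $|f_x|\le D'\max_J|f_x|$. Consequently there are $K$ and $c>0$, depending only on $W$ and $D'$, such that

$$\max_{r\le K}|f_x^{(r)}(t)|\ge c\max_J|f_x|\qquad\text{for all }t\in J.\tag{A.9}$$

Indeed, if there were no such constants, translation, normalization and Montel's theorem would give an analytic function with maximum modulus 1 on $[0,W]$ and a zero of infinite order.

Now take $x=\Delta$, the case $\Delta=0$ being trivial. The good windows on which $\max|f_\Delta|>u$ have total length at least $N(\Delta,u)-W-\eta n$. By (A.9), every frequency in these windows is counted in the lemma. If $m_J$ is the number of frequencies in $J$, the binomial variance bound gives

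$$\mathrm E\sum_J|m_J-mW/n|\le\sqrt{mn/W}.$$

The expected count is thus at least $\frac mn(\mathrm EN(\Delta,u)-W-\eta n)-\sqrt{mn/W}$. Choose $W$ large and $\eta$ small. ∎

We now prove Theorem 4. Fix $\epsilon\in(0,1/4)$, and take $K$ and $c$ from Lemma 3. Define the scales

$$\ell_q=\lfloor(\epsilon/4)^qb\rfloor,\qquad q=1,\dots,\lceil(K+1)/\epsilon\rceil.$$

For large $b$, each is at least a fixed positive multiple of $b$, and the intervals $(2^{-2\ell_q},2^{-\epsilon\ell_q}]$ are disjoint. Fix an integer $0\le a\le(1-\epsilon)b$. All estimates below are uniform in $a$.

*Step 1: a second plausible signal.* Given $([X]_a,[AX]_b,\mathbf t)$, draw a conditionally independent copy $X'$ of $X$. The pair $(X',\mathbf t)$ has the same law as $(X,\mathbf t)$, so $X'$ is independent of $\mathbf t$. With $F=2^af_{X-X'}$,

$$\|X-X'\|_\infty\le2^{-a},\qquad|F(t_j)|\le2^{-\epsilon b}\le2^{-2\ell_1}\quad(1\le j\le m).$$

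Call $j$ *ambiguous* at scale $\ell$ if $|F^{(r)}(t_j)|\in(2^{-2\ell},2^{-\epsilon\ell}]$ for some $r\le K$. Each $j$ is ambiguous at no more than $K+1$ of the scales. So there is a deterministic scale $\ell=\ell(a)$ among them at which the expected number of ambiguous indices is at most $\epsilon m$. Note that $a+\ell\le b$, and put

$$p=\frac1n\,\mathrm E\,N(X-X',2^{-a-\ell}),\qquad\theta=\frac{H([X]_{a+\ell}\,|\,X')}{n\ell}.$$

Theorem 3 gives

$$\theta\le dp+o(1).\tag{A.10}$$

*Step 2: a lower bound on $\theta$.* By Lemma 3, on average at least $mp-\epsilon n$ indices satisfy $\max_{r\le K}|F^{(r)}(t_j)|>c2^{-\ell}$. For large $b$, this threshold exceeds $2^{-2\ell}$. For such an index, let $r+1\ge1$ be the first order at which the derivative exceeds $2^{-2\ell}$ in magnitude. If the index is not ambiguous, then

$$|F^{(r)}(t_j)|\le2^{-2\ell},\qquad|F^{(r+1)}(t_j)|>2^{-\epsilon\ell}.\tag{A.11}$$

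Let $\Delta=[X]_{a+\ell}-X'$. Then $F-2^af_\Delta=f_y$, where $y=2^a(X-[X]_{a+\ell})$ is independent of $\mathbf t$ and $\|y\|_\infty\le2^{-\ell}$. Orthogonality of the cosines, and of the corresponding sines, gives $\mathrm E|f_y^{(r)}(t_j)|^2\le\pi^{2r}4^{-\ell}$. By Markov's inequality, on average only $o(n)$ indices violate

$$\max_{r\le K}|f_y^{(r)}(t_j)|\le\ell\,2^{-\ell}.\tag{A.12}$$

When (A.11) and (A.12) both hold and $b$ is large,

$$2^a|f_\Delta^{(r)}(t_j)|\le2\ell\,2^{-\ell},\qquad2^a|f_\Delta^{(r+1)}(t_j)|\ge2^{-\epsilon\ell-1}.$$

So $t_j$ is a $(K,(1-2\epsilon)\ell)$-steep point of $\Delta$. On the other hand,

$$I(\Delta;\mathbf t)\le I(X';\mathbf t)+H([X]_{a+\ell}\,|\,X')=n\ell\theta.$$

Lemma 2 now yields

$$\theta\ge(1-2\epsilon)(Rp-\epsilon-\epsilon R)-o(1)\ge Rp-(1+3R)\epsilon-o(1).\tag{A.13}$$

*Step 3: summation over scales.* Together, (A.10) and (A.13) give $(R-d)p\le(1+3R)\epsilon+o(1)$. Hence $\theta\le C\epsilon$ for large $n$, where $C=(2+3R)/(R-d)$. By the conditional independence of $X$ and $X'$,

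$$H([X]_{a+\ell}\,|\,[X]_a,[AX]_b,\mathbf t)\le H([X]_{a+\ell}\,|\,X')\le C\epsilon n\ell.$$

Start at $a=0$, and replace $a$ by $a+\ell(a)$ until $a>(1-\epsilon)b$. The initial quantization $[X]_0$ costs at most $n$ bits, and the digits left at the end cost at most $\epsilon nb$. The chain rule gives

$$H([X]_b\,|\,[AX]_b,\mathbf t)\le n+(C+1)\epsilon nb.$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C. Proof of Theorem 1

Replace the noise by zero on the event $\sum_jZ_j^2>m\sigma^2$. This affects neither conclusion, so we may assume that the noise bound always holds. Write $U=U^n$, and note that $\sigma/2<2^{-b}\le\sigma$.

*Step 1: entropy and residual of $U$.* Conditional entropy is concave in the joint law. Since $k,b\to\infty$,

$$\mathrm E\,\hat H_k([X]_b)\le H([X_{k+1}]_b\,|\,[X^k]_b)\le(d+o(1))b.$$

Also, $\mathrm E\|A(X-[X]_b)\|_2^2=\frac mn\mathrm E\|X-[X]_b\|_2^2\le m\sigma^2$. Comparison with $u=[X]_b$ shows that the expected minimum in (2) is at most $(d+o(1))b+4$. Therefore

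$$\mathrm E\,\hat H_k(U)\le(d+o(1))b,\qquad\mathrm E\|A(U-X)\|_2^2=O(nb\sigma^2).\tag{A.14}$$

Given its first $k$ symbols, a sequence $u$ has probability $2^{-(n-k)\hat H_k(u)}$ under its own empirical Markov law of order $k$. Counting initial strings and tables of counts gives

$$\sum_{u\in\mathcal X_b^n}2^{-(n-k)\hat H_k(u)}\le|\mathcal X_b|^k(n+1)^{|\mathcal X_b|^{k+1}}=2^{o(n)},$$

because $kb=o(\log n)$. By Gibbs' inequality and (A.14),

$$H(U)\le dnb+o(nb).\tag{A.15}$$

*Step 2: the error is nearly independent of some frequencies.* Choose $R'\in(d,R)$. Split $\mathbf t$ into its first $\lfloor R'n\rfloor$ entries $\mathbf t'$, with matrix $A'$, and the remaining entries $\mathbf t''$. This split is used only in the analysis.

Apply (A.1) to $2^b([A'X]_b-[A'U]_b)$. By (A.14), $H([A'X]_b\,|\,U,\mathbf t')=O(n\log b)$. Theorem 4 for $A'$ then gives $H([X]_b\,|\,U,\mathbf t')=o(nb)$. By (A.15), Lemma 1(a) and the independence of $X$ and $\mathbf t'$,

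$$H(U\,|\,[X]_b,\mathbf t')=H(U|\mathbf t')+H([X]_b\,|\,U,\mathbf t')-H([X]_b)=o(nb).$$

Put $\Delta=U-X$. Since $\mathbf t''$ is independent of $(X,\mathbf t')$,

$$I(\Delta;\mathbf t'')\le I(U;\mathbf t''\,|\,X,\mathbf t')\le H(U\,|\,[X]_b,\mathbf t')=o(nb).\tag{A.16}$$

*Step 3: proof of (4).* Fix $\alpha<\alpha'<1$ and $\epsilon>0$. Take $K$ and $c$ from Lemma 3, applied to $\mathbf t''$. By (A.14), on average only $o(n)$ frequencies have $|f_\Delta(t_j)|>\sigma^{\alpha'}$. Hence the expected number of frequencies in $\mathbf t''$ with

$$|f_\Delta(t_j)|\le\sigma^{\alpha'},\qquad\max_{r\le K}|f_\Delta^{(r)}(t_j)|>c\sigma^\alpha$$

is at least $(R-R')\,\mathrm EN(\Delta,\sigma^\alpha)-\epsilon n-o(n)$.

For large $n$, each such frequency is a $(K,\ell)$-steep point of $\Delta$, with $\ell=(\alpha'-\alpha)b/(2K)$. Otherwise all derivatives up to order $K$ would have magnitude at most $2^{K\ell}\sigma^{\alpha'}=o(\sigma^\alpha)$. By Lemma 2 and (A.16), the expected number of steep frequencies in $\mathbf t''$ is $o(n)$. Letting $\epsilon\to0$ proves (4).

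*Step 4: uniform integrability of the spectrum.* Let $\mu=\mathrm EX_1$ and $f=f_{X-\mu\mathbf 1}$, and let $t$ be uniform on $[0,n]$ and independent of everything else. We claim that $f(t)^2$ is uniformly integrable over $n$.

Write $\mathrm E_j$ for expectation given $\mathcal F_{-\infty}^j$. For any $g$,

$$X_i-\mu=\sum_{r=0}^{g-1}(\mathrm E_{i-r}X_i-\mathrm E_{i-r-1}X_i)+(\mathrm E_{i-g}X_i-\mu).$$

For each $r$, the $r$-th summand is a martingale difference sequence in $i$, bounded by 1. Since $\|\phi(t)\|_2^2\le2$, Azuma's inequality bounds the fourth moment of its transform uniformly in $n$ and $t$.

By (1), $\mathrm E_{i-g}X_i\le\psi^*(g)\mu$ almost surely. The last term thus has second moment at most $\psi^*(g)-1$, and by Parseval's identity so does its transform at $t$. So $f(t)$ is approximated in mean square, uniformly in $n$ and as closely as desired, by variables with bounded fourth moments. This proves the claim.

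*Step 5: proof of (5).* For a function $G$ on $[0,n]$ write $\|G\|_*^2=\frac1n\int_0^nG^2$, and note that $\|f\|_*\le1$. We have $\hat\mu=\frac1n\sum_iX_i+Z_0/\sqrt{2n}\to\mu$ in probability. Next,

$$Y_j-\hat\mu f_{\mathbf 1}(t_j)=f(t_j)+(\mu-\hat\mu)f_{\mathbf 1}(t_j)+Z_j.$$

The empirical mean squares of the last two terms vanish in probability, because $\mathrm Ef_{\mathbf 1}(t_j)^2=1$. Given $X$, the variables $f(t_j)^2$ are i.i.d. with mean $\|f\|_*^2$. Truncation, justified by Step 4, and Chebyshev's inequality give

$$\hat v-\|f\|_*^2\xrightarrow{\mathrm P}0.\tag{A.17}$$

By (4), $h(t)-f(t)=f_\Delta(t)+(\mu-\hat\mu)f_{\mathbf 1}(t)\to0$ in probability. For fixed $M$, bounded convergence shows that the difference of the two clipped functions tends to zero in mean square. With Step 4, this gives

$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm E\|h_M-f\|_*^2=0.\tag{A.18}$$

If $M_1\le M_2$, then $(h_{M_2}-h_{M_1})^2\le h_{M_2}^2-h_{M_1}^2$ pointwise. Also $\|h_{\hat M}\|_*^2\le\hat v$, with equality when $\hat M$ is finite. In both cases $\hat M\ge M$ and $\hat M<M$, therefore,

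$$\|h_{\hat M}-h_M\|_*^2\le\big|\hat v-\|h_M\|_*^2\big|.$$

Together with (A.17) and (A.18), this shows that $\|h_{\hat M}-f\|_*\to0$ in probability. Finally, by Bessel's inequality,

$$\frac1{\sqrt n}\|\hat X^n-X^n\|_2\le|\hat\mu-\mu|+\|h_{\hat M}-f\|_*,$$

which proves (5). ∎

### D. Proof of Theorem 2

Let $a'=\lfloor\alpha(b-1)\rfloor$, so that $2^{-a'}\ge\sigma^\alpha$. By (A.1) and the power constraint, $H(Y^m)\le m(b+O(1))$. Since $A$ is independent of $X$ and $V$ is a function of $(Y^m,A)$,

$$H([X]_{a'})\le H(Y^m)+H([X]_{a'}\,|\,V).$$

Apply Lemma 1(a) on the left, and Theorem 3 with $a=0$ on the right. Dividing by $nb$ gives

$$\alpha d\le R+\frac{\alpha d}n\,\mathrm E\,N(V-X,\sigma^\alpha)+o(1),$$

which is the assertion. ∎
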